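# Only the Mean and the Maximum Safely Distill a Chunked Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Chunked critics speed up temporal-difference learning by scoring $h$ actions at once. Decoupled Q-chunking (DQC; Li, Park and Levine, 2025) executes only the first $k<h$ actions, which it selects with a partial critic obtained by optimistic regression. Its theory replaces this regression by an exact maximum and then guarantees optimality in deterministic environments. We determine how far that guarantee extends to inexact maximization. Unless $h=2k$, even the weaker guarantee of *never doing worse than the behavior policy* holds for only two monotone, continuous rules: the mean and the exact maximum. For goal-reaching tasks at any fixed discount, the scale-equivariant rules that avoid endless loops are exactly the power means. For the expectile used by DQC, we give nearly matching bounds on the optimism needed to avoid loops, which is exponential in $h-k$. At the published hyperparameters, a deterministic task with two decision states gives the behavior policy a return above $0.89$ and DQC a return below $0.003$.

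## 1 Introduction

Temporal-difference methods accumulate error with every bootstrapped backup, which makes long-horizon tasks difficult. Q-chunking reduces the number of backups by learning the values of action sequences (Li, Zhou and Levine, 2025). DQC keeps this long critic but distills it into a critic for a short prefix, so that the policy is easier to learn and can replan often (Li, Park and Levine, 2025; henceforth LPL).

LPL justify this design by analyzing the policy that executes the start of the *best* chunk. Their Proposition 3 bounds its sub-optimality by a multiple of the open-loop inconsistency of the data, which is zero under deterministic dynamics. Their Algorithm 1, however, does not compute the best chunk. It takes an expectile over the last $h-k$ actions and a quantile over the first $k$. One would hope that such rules interpolate between evaluating the behavior policy and optimal control, with a guarantee at each point in between. Expectiles do exactly this in one-step learning.

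We show that no such interpolation exists for DQC, except when $h=2k$. Unrolling the backups divides the future into blocks, each summarized by one regression. When the agent waits for $k$ steps, the block boundaries move relative to the task. If this raises the estimated value enough, the agent waits, finds itself in the same state, and waits again. Excluding this behavior forces algebraic identities on the regressions, and these identities have very few solutions.

Our contributions are two classifications and one quantitative bound. Theorem 1 classifies the rules that guarantee policy improvement, with no convexity or equivariance assumption. Theorem 2 classifies the scale-equivariant rules that avoid loops in goal-reaching tasks, the setting of LPL's experiments. Theorem 3 locates the expectile level at which loops disappear. All counterexamples have deterministic dynamics, Markov data, full coverage and exact critics. They therefore satisfy the hypotheses of LPL's Proposition 3 with zero inconsistency, and differ from it only in how the maximum is approximated.

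## 2 Related Work

**Theory of chunked critics.** LPL bound the bias caused by open-loop inconsistency and the loss of closed-loop execution under exact maximization. Gireesh et al. (2026) adapt the closed-loop bound to state-dependent chunk sizes. Shin et al. (2026) analyze exact policy iteration with adaptive chunk sizes under deterministic dynamics. The failure studied here is present when the open-loop bias is zero.

**Implicit maximization.** Expectile, quantile and exponential losses are standard substitutes for the maximum (Kostrikov et al., 2022; Hansen-Estruch et al., 2023; Garg et al., 2023). The closest analyses concern expectiles of multi-step returns. Ghanem and Ghogho (2026) use them to reduce off-policy bias. Panahi et al. (2026) analyze policy iteration with them under an additional monotonicity condition on the greedy step. These works study a chosen loss. To our knowledge, necessary and sufficient conditions over all losses were not known.

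**Means and time consistency.** Characterizing means by a tower property goes back to Kolmogorov, Nagumo and de Finetti; see Hardy et al. (1934, Chapters III and VI). Kupper and Schachermayer (2009) prove a counterpart for dynamic risk measures. Our Lemmas 4 and 5 are variants of these classical results, proved here because our rules need not be strictly monotone or continuous in the probabilities. The new step is that a performance guarantee for one fixed pair $(h,k)$ *forces* the tower property.

Procrastination by time-inconsistent planners is also classical (O'Donoghue and Rabin, 1999; Kleinberg and Oren, 2014), and Rossi and Shell (2022) show that the alignment of periodic observations with a task affects its value. Our positive result uses the linearization behind linearly solvable MDPs (Todorov, 2006). Power-mean backups appear in tree search (Dam et al., 2020).

## 3 Preliminaries

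**Environments and data.** We consider finite deterministic MDPs with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. The data come from a Markov behavior policy $\beta$, and chunks start at every state. Actions that $\beta$ never takes are deleted, so every feasible chunk is covered. We write $R_{0:n}=\sum_{t<n}\gamma^t r_t$, and $V^\pi$ for the true value of a policy $\pi$.

A *terminal with payoff* $x\in[0,H]$ is an absorbing state with one action and reward $(1-\gamma)x$. A *goal-reaching task* has one terminal $g$ with payoff $1$, reachable from every state, and no other rewards. Its return is $\gamma^T$, where $T$ is the hitting time of $g$. The behavior policy reaches $g$ almost surely.

**Decoupled Q-chunking.** Fix a critic chunk size $h$ and a policy chunk size $k$ with $1\le k<h$ (LPL write $h_a$ for $k$). With unlimited data and exact regression, DQC solves

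$$
\begin{aligned}
Q(s,a_{0:h})&=R_{0:h}+\gamma^hV(s_h),\\
Q^P(s,a_{0:k})&=\rho_d\big(Q(s,a_{0:h})\mid s,a_{0:k}\big),\\
V(s)&=\rho_b\big(Q^P(s,a_{0:k})\mid s\big).
\end{aligned}\tag{1}
$$

The conditional laws are those induced by $\beta$. In LPL, the distillation rule $\rho_d$ is the $\kappa_d$-expectile, that is, the root $e$ of

$$K\,\mathbb E(X-e)_+=\mathbb E(e-X)_+,\qquad K=\frac{\kappa_d}{1-\kappa_d}.$$

The backup rule $\rho_b$ is the $\kappa_b$-quantile, $\min\{x:\Pr(X\le x)\ge\kappa_b\}$.

**Policy extraction.** Every $k$ steps, a *greedy policy* executes a prefix that maximizes $Q^P$. This is the limit of best-of-$N$ sampling as $N\to\infty$. None of our counterexamples depends on tie-breaking.

## 4 Which rules can replace the maximum?

We define the admissible rules in Section 4.1 and give a small counterexample in Section 4.2. Sections 4.3–4.5 state the main results, which Table 1 summarizes. All proofs are in Appendix A.

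| Tasks | Rules considered | Guarantee | Holds if and only if |
|---|---|---|---|
| General rewards, all $\gamma$ | All | No worse than $\beta$ | Both rules are the mean, or both the maximum (Theorem 1) |
| Goal-reaching, fixed $\gamma$ | Scale-equivariant, nondegenerate | No traps | Both rules are the same power mean (Theorem 2) |
| Goal-reaching, distance $mh$, coverage $p$ | Expectile and quantile | Goal is reached | $K>\frac{p^{-(h-k)}-1}{\gamma^{-k/m}-1}$, up to a factor $1-\gamma^{-k/m}p^k$ (Theorem 3) |

**Table 1: Summary of the results.** The first two rows assume $h\ne2k$.

### 4.1 Assumptions and notations

**Definition 1 (Rule).** A *rule* $\rho$ assigns a number to each finitely supported law on $[0,\infty)$, subject to three conditions:

1. $\rho(c)=c$ for constants $c$.
2. If $X\le Y$, then $\rho(X)\le\rho(Y)$.
3. $\rho$ is continuous in the outcomes when their probabilities are held fixed.

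Let $B_q$ be a Bernoulli variable with mean $q$. A rule is *scale-equivariant* if $\rho(cX)=c\rho(X)$ for all $c\ge0$, and *shift-equivariant* if $\rho(c+X)=c+\rho(X)$ for all $c\ge0$. It is *nondegenerate* if $\rho(B_q)>0$ for some $q<1$. It has the *tower property* if $\rho(X)=\rho(\rho(X\mid I))$ for all finitely supported pairs $(X,I)$.

Expectiles, quantiles and the expected best of $N$ samples are nondegenerate, scale-equivariant rules. So are the power means

$$M_\theta(X)=(\mathbb E X^\theta)^{1/\theta}\quad(0<\theta<\infty),\qquad M_\infty(X)=\max X.$$

Every differentiable, strictly convex loss of the residual that is minimized at zero also defines a rule. The exponential loss gives the entropic rule $\lambda^{-1}\log\mathbb E e^{\lambda X}$.

Iterating (1) from $V=0$ gives an increasing sequence bounded by $V^\star$. By continuity its limit solves (1), and this is the solution we study.

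**Definition 2 (Safety and Traps).** The pair $(\rho_d,\rho_b)$ is *safe at $\gamma$* if $V^\pi\ge V^\beta$ for every deterministic MDP with discount $\gamma$, every $\beta$ and every greedy policy $\pi$.

In a goal-reaching task, a *trap* is a state $s$ with $\max Q^P(s,\cdot)>0$ from which some greedy policy never reaches the goal. The pair is *trap-free at $\gamma$* if no goal-reaching task with discount $\gamma$ has a trap, for any $\beta$.

The positivity condition separates traps from states that no value has reached. Without decoupling, that is, when $k=h$ and $Q^P=Q$, every rule is trap-free by Lemma 1 in the appendix.

### 4.2 A failure at the published hyperparameters

Every DQC configuration in LPL's main comparison has $\gamma=0.999$, $h=25$, $k\in\{1,5\}$, $\kappa_d\in[0.5,0.8]$, $\kappa_b\in[0.5,1)$ and $N=32$.

**Proposition 1 (A Trap with Two Decisions).** For any such configuration, there is a goal-reaching task with $251$ states, only two of which offer a choice, with the following properties. At both choices, $\beta$ takes the optimal action with probability $2/3$. From the initial state, $\beta$ has return above $0.89$, while best-of-$32$ extraction from the exact $Q^P$ has return below $0.003$.

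In this task, the agent can wait or walk toward a fork. If it walks now, the fork is scored by the expectile, which gives some weight to the wrong turn. If it waits first, the fork is scored by the quantile, which ignores the wrong turn. One might try to repair this by using the same loss in both stages, or by finding a better loss. The next theorem rules out both repairs.

### 4.3 General rewards

**Theorem 1 (Safe Distillation).** Let $h\ne2k$, and let $\rho_d,\rho_b$ be any rules. The following are equivalent:

1. The pair is safe at every $\gamma\in(0,1)$.
2. The pair is safe along some sequence $\gamma\to1$.
3. Both rules are the mean, or both are the maximum.

The exception is real: if $h=2k$, using the same $\kappa$-expectile with $\kappa\ge1/2$ in both stages is safe at every $\gamma$.

With the mean, DQC evaluates $\beta$ and takes a single greedy step, as in one-step offline RL (Brandfonbrener et al., 2021). With the maximum, it is the idealized algorithm analyzed by LPL. Every other choice can do worse than copying the data.

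### 4.4 Goal-reaching tasks

Theorem 1 uses intermediate rewards and lets the discount vary. We now fix the discount and allow only a goal reward. Exactly one further family of rules survives.

**Theorem 2 (Trap-Free Distillation).** Fix any $\gamma\in(0,1)$. Let $\rho_d,\rho_b$ be scale-equivariant rules, with $\rho_d$ nondegenerate. The pair is trap-free at $\gamma$ if and only if $\rho_d=\rho_b$ and at least one of the following holds:

- $h=2k$;
- the common rule is $M_\theta$ for some $\theta\in(0,\infty]$.

In particular, LPL's expectile–quantile pair has traps for *every* $\gamma$, every $k<h$ and all $\kappa_d,\kappa_b\in[1/2,1)$. Indeed, an expectile of $B_{1/2}$ lies in $(0,1)$, whereas a quantile lies in $\{0,1\}$.

Discounting does not protect against small inconsistencies. Waiting costs only one factor $\gamma^k$, while the apparent gain from waiting multiplies over repeated copies of the same obstacle. This amplification also removes the need to vary $\gamma$ in Theorem 1.

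**Corollary 1 (Safety at One Discount).** Let $h\ne2k$. A pair of scale-equivariant rules is safe at a given $\gamma$ if and only if both are the mean or both are the maximum.

### 4.5 How close to one must the expectile be?

On tasks of bounded length and coverage, a sufficiently high expectile does avoid traps. Call a goal-reaching task *$p$-covered* if, at every state other than $g$, some action that begins a shortest path to $g$ has probability at least $p$ under $\beta$.

**Theorem 3 (Optimism Threshold).** Let $p\in(0,1)$ and let $m\ge1$ be an integer. Let $\rho_d$ be the expectile with odds $K$. Let $\rho_b$ be the maximum or a quantile with $\kappa_b>1-p^k$. Put

$$K_\star=\frac{p^{-(h-k)}-1}{\gamma^{-k/m}-1}.$$

1. If $K>K_\star$, then in every $p$-covered task, every greedy policy reaches $g$ from every state within distance $mh$ of $g$.
2. If $K<(1-\gamma^{-k/m}p^k)K_\star$, then some $p$-covered task has a trap at distance $mh$ from $g$.

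Take $\gamma=0.999$, $h=25$, $k=5$ and distance $1000$. For $p=1/2$ and $\kappa_b=0.97$, the two bounds are about $8.1\times10^9$ and $8.4\times10^9$. Even for $p=0.99$, traps exist for all $K\le80$. LPL use $K\in\{1,4\}$.

## 5 Power-mean distillation

Theorem 2 identifies the repair for goal-reaching tasks: run both regressions by least squares on $\theta$-th powers, with losses

$$\big(Q^P(s,a_{0:k})^\theta-\bar Q(s,a_{0:h})^\theta\big)^2\quad\text{and}\quad\big(V(s)^\theta-\bar Q^P(s,a_{0:k})^\theta\big)^2.$$

Here bars denote fixed targets. The $h$-step backup is unchanged.

**Proposition 2 (Power Means).** In a goal-reaching task with $\rho_d=\rho_b=M_\theta$ and $0<\theta<\infty$, every greedy policy satisfies

$$V^\pi(s)\ge V(s)=\big(\mathbb E_\beta[\gamma^{\theta T}\mid s]\big)^{1/\theta}.$$

Hence $V^\pi\ge V^\beta$ when $\theta\ge1$. If the task is $p$-covered, the policy reaches the goal from distance $d$ in at most

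$$d\left(1+\frac{\log(1/p)}{\theta\log(1/\gamma)}\right)$$

steps, for all $h$ and $k$.

## 6 Discussion

In LPL's closed-loop guarantee, the exact maximum cannot be softened without losing even policy improvement. The exceptions are the mean, the ratio $h=2k$, and the power means on goal-reaching tasks.

These are worst-case statements about exact fixed points. They contradict neither LPL's theorems nor their experiments, and we have not measured how often traps occur in benchmarks. We make no sample-complexity claim for power means, whose targets can have large relative variance. Two cases remain open: rules that depend on the state, and rules that are tuned to one discount without being scale-equivariant.

## A Proofs of main results

### A.1 Utility lemmata

**Lemma 1 (Consistent critics).** Suppose that $Q^P(s,a_{0:k})=R_{0:k}+\gamma^kV(s_k)$ for all states and prefixes. Then every greedy policy satisfies $V^\pi(s)\ge\max Q^P(s,\cdot)\ge V(s)$.

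*Proof.* Every rule is at most the maximum. Hence $V(s)\le\max Q^P(s,\cdot)=R_{0:k}+\gamma^kV(s_k)$ along the greedy prefix. Iterate this inequality and use that $V$ is bounded. ∎

**Tracks.** A *track* is a finite tree of states whose leaves are terminals. A state with one action is *forced*, and any other state is a *fork*. Rewards outside terminals are zero unless specified.

Place a corridor of forced states in front of a track, with $y_j$ lying $j$ steps before the root $y_0$. Define

$$v_j=\gamma^{-j}V(y_j),\qquad \mu=V^\beta(y_0).$$

At a terminal, (1) gives $V$ equal to the payoff. A chunk that reaches a terminal with payoff $x$ at time $t$ therefore collects $\gamma^tx$ from then on. So $v_j$ is a finite composition of rules, with the following structure.

Start the clock at $y_j$, so that the root action is taken at time $j$. Split time into blocks at the *cuts*

$$0,\ k,\ h,\ h+k,\ 2h,\ 2h+k,\dots$$

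Working backward and conditioning on earlier actions, aggregate the actions in $[ih+k,(i+1)h)$ by $\rho_d$ and those in $[ih,ih+k)$ by $\rho_b$. In both blocks, the rule acts on the value counted from time $ih$.

It follows that $v_j$ is continuous in $\gamma$ and in the payoffs. As $\gamma\to1$ with the payoffs fixed, it tends to the number $w_j$ obtained by setting $\gamma=1$ in this composition. Since $V(y_{j+h})=\gamma^hV(y_j)$, both $v_j$ and $w_j$ have period $h$. Consequently,

$$w_{j+k}\le w_j\ \text{ for all } j\quad\Longrightarrow\quad w_{j+k}=w_j\ \text{ for all } j.\tag{2}$$

**Lemma 2 (Three test tracks).**

(a) For a single fork with payoff $X$, we have $w_0=\rho_b(X)$ and $w_k=\rho_d(X)$.

Now suppose that $\rho_d=\rho_b=\rho$.

(b) Let $h\ne2k$. For a fork that draws $I$, followed immediately by a fork that draws the payoff $X$ given $I$, we have $w_{k-1}=\rho(\rho(X\mid I))$ and $w_{2k-1}=\rho(X)$.

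(c) For a forced step with reward $u\in[0,1]$, followed by a fork with payoff $X$, we have $w_{h-k-1}=\rho(u+X)$ and $w_{h-1}=u+\rho(X)$.

*Proof.* A block without a fork acts as the identity. In (a), time $0$ belongs to a $\rho_b$-block and time $k$ to a $\rho_d$-block.

In (b), the forks lie in different blocks exactly when $j+1$ is a cut. Time $k$ is a cut. Time $2k$ is not, because $0<k<h$ and $h\ne2k$.

In (c), the reward and the fork lie in the same chunk when $j=h-k-1$, and in different chunks when $j=h-1$. ∎

**Lemma 3 (Waiting).** Fix $j\ge0$ and begin the corridor at $s_0=y_{j+h}$. Call the corridor action at $s_0$ *go*. Add an action *wait*, of behavior probability $\eta\in(0,1)$, that returns to $s_0$ along a forced cycle of $k$ steps with reward $c$ per step. Then

$$Q^P(s_0,\mathrm{go})=\gamma^{h+j}v_j,\qquad Q^P(s_0,\mathrm{wait})=\rho_d(Y),$$

where $Y\ge0$ and, with probability at least $1-\eta$,

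$$Y=(1-\gamma^k)cH+\gamma^{h+j+k}v_{j+k}.$$

If *wait* has the larger value, every greedy policy cycles forever and earns $cH$.

*Proof.* Values further down the corridor are unaffected by the cycle. After *go*, the chunk ends at $y_j$. After *wait*, the behavior policy is back at $s_0$ at time $k<h$. It then takes *go* with probability $1-\eta$, in which case the chunk ends at $y_{j+k}$. A greedy policy that waits makes its next decision at $s_0$ again. ∎

**Lemma 4 (Tower property with scaling).** A nondegenerate, scale-equivariant rule with the tower property is $M_\theta$ for some $\theta\in(0,\infty]$.

*Proof.* Put $f(q)=\rho(B_q)$. Writing $B_{qq'}$ as a product of independent Bernoulli variables gives $f(qq')=f(q)f(q')$. The function $f$ is nondecreasing and positive at some $q<1$, so it is positive on $(0,1]$. Thus $f(q)=q^\alpha$ there, for some $\alpha\ge0$.

If $\alpha=0$, then $\rho(X)\ge(\max X)\,f(\Pr(X=\max X))=\max X$.

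If $\alpha>0$, put $\theta=1/\alpha$ and scale $X$ into $[0,1]$. Each outcome $x$ equals $\rho(B_{x^\theta})$. The tower property then gives $\rho(X)=\rho(B_{\mathbb EX^\theta})=M_\theta(X)$. ∎

**Lemma 5 (Tower property with shifts).** Let $\rho$ be a shift-equivariant rule with the tower property and $\rho\ge\mathbb E$. Then $\rho$ is the mean, the maximum, or an entropic rule with $0<\lambda<\infty$.

*Proof.* Put $u_M(q)=\rho(MB_q)$, which is nondecreasing in $M$ and $q$. Consider the lottery that pays $M$ with probability $q'$ and otherwise pays $MB_q$. The two assumed identities give

$$u_M\big(q+q'(1-q)\big)=u_M(q)+u_{M-u_M(q)}(q').\tag{3}$$

*Case 1: $z=u_M(0+)>0$ for some $M$.* Suppose that $z'=u_{M'}(0+)<M'-M$ for some $M'$. Applying (3) to $M'$ with $q=q'\downarrow0$ gives $z'\ge z'+z$, a contradiction. Hence $u_{M'}(q)\ge M'-M$ for all $M'$ and all $q>0$. By monotonicity, $\rho(X)\ge\max X-M$ for every $X$.

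The tower property and shift-equivariance make $\rho$ additive on independent sums. Applying the last bound to a sum of $n$ independent copies of $X$ gives $\rho(X)\ge\max X-M/n$. So $\rho$ is the maximum.

*Case 2: $u_M(0+)=0$ for every $M$.* Fix $M\ge1$ and write $u=u_M$. If $u(q)=M$ for some $q<1$, the tower property gives $u(q^n)=M$ for all $n$, which is impossible in this case. So for $q<1$ and $q'>0$, (3) yields

$$0<q'\,(M-u(q))\le u\big(q+q'(1-q)\big)-u(q)\le u(q').$$

Thus $u$ is strictly increasing, and it is continuous on $[0,1)$. It is continuous at $1$ because $u(q)\ge qM$.

Let $\varphi=u^{-1}:[0,M]\to[0,1]$. Each $x\in[0,M]$ equals $\rho(MB_{\varphi(x)})$, so the tower property gives

$$\rho(X)=\varphi^{-1}(\mathbb E\varphi(X))\qquad\text{for }0\le X\le M.$$

For $0\le x<x+2\delta\le M$, the unique $q$ with $\rho(x+2\delta B_q)=x+\delta$ is therefore

$$q=\frac{\varphi(x+\delta)-\varphi(x)}{\varphi(x+2\delta)-\varphi(x)}.$$

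By shift-equivariance, it does not depend on $x$. So on the grid of spacing $M/2^n$, successive increments of $\varphi$ have a constant ratio. On that grid,

$$\varphi(x)=\frac{e^{\lambda x}-1}{e^{\lambda M}-1}$$

for some real $\lambda$, read as $x/M$ when $\lambda=0$. The value $\varphi(M/2)$ determines $\lambda$, so the same formula holds on all these grids and, by continuity, on $[0,M]$.

Hence $\rho$ is the mean or an entropic rule on $[0,M]$. The value $\rho(B_{1/2})$ determines $\lambda$ independently of $M$. Finally, $\rho\ge\mathbb E$ gives $\lambda\ge0$. ∎

### A.2 Proof of Proposition 1

Use a single fork that leads to $g$ with probability $2/3$, and otherwise to a state $200$ forced steps from $g$. Its effective payoff $X$ is $1$ or $x=\gamma^{200}\in(0.818,0.819)$. Since $2/3>1-\kappa_b$ and $K\le4$,

$$\rho_b(X)=1,\qquad e:=\rho_d(X)=1-\frac{1-x}{2K+1}<0.98.$$

Thus $v_i=\gamma$ if $i\bmod h<k$, and $v_i=\gamma e$ otherwise.

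Apply Lemma 3 with $j=h-k$, $c=0$ and $\eta=1/3$. The task has $k+(2h-k)+200+1=251$ states. With $a=\gamma^{2h-k+1}$, we have $Q^P(s_0,\mathrm{go})=ae$. Also $V(s_0)\ge ae$, because *go* has probability $2/3$.

After *wait*, the target $Y$ equals $a\gamma^k$ if $\beta$ takes *go* next. Otherwise the chunk ends at some $y_{j+ik}$ with $ik<h$, or at $s_0$; here we use that $k$ divides $h$. In either case $Y\ge a\gamma^he$. An expectile with $K\ge1$ is at least the mean, so

$$\frac{Q^P(s_0,\mathrm{wait})}{a}\ge\frac23\gamma^k+\frac13\gamma^he\ge0.663+0.325e>e.$$

Best-of-$32$ extraction therefore leaves the cycle only when all samples are *go*. This has probability $(2/3)^{32}<2.4\times10^{-6}$ per visit, so the return is below $2.4\times10^{-6}H<0.003$. In contrast,

$$V^\beta(s_0)=\frac{2}{3-\gamma^k}\cdot a\cdot\frac{2+x}{3}\ge0.997\cdot0.951\cdot0.939>0.89.\qquad∎$$

### A.3 Proof of Theorem 1

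**Sufficiency.** With two means, (1) is a contraction with solution $V=V^\beta$. With two maxima, it is a contraction with solution $V=V^\star$. In both cases $Q^P=R_{0:k}+\gamma^kV(s_k)$, so Lemma 1 gives safety at every $\gamma$. Thus statement 3 implies statement 1, which implies statement 2.

Now let $h=2k$, with a common expectile $\rho$ of level at least $1/2$. Define

$$(\mathcal BU)(s)=\rho\big(R_{0:k}+\gamma^kU(s_k)\mid s\big).\tag{4}$$

Since $\rho$ is monotone, shift-equivariant and scale-equivariant, $\mathcal B$ is a contraction, and (1) reads

$$V=\mathcal B^2V,\qquad Q^P=R_{0:k}+\gamma^k(\mathcal BV)(s_k).$$

Hence $V=\mathcal BV$. Since $\rho\ge\mathbb E$, we have $V\ge V^\beta$, and Lemma 1 gives safety.

**Necessity.** Assume statement 2, and let $\gamma$ range over the given sequence. Any fixed payoffs are at most $H$ once $\gamma$ is close enough to $1$.

*Step 1: both rules are at least the mean.* Suppose that $v_j<\mu$ for some track. At $y_{j+h}$, add an action of probability $1/2$ that leads to a terminal and earns a sure return $z$ with

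$$\gamma^{h+j}v_j<z<\gamma^{h+j}\mu.$$

The greedy policy earns $z$, while $\beta$ earns $(z+\gamma^{h+j}\mu)/2>z$. So safety requires $v_j\ge\mu$. Letting $\gamma\to1$ in Lemma 2(a) gives $\rho_d,\rho_b\ge\mathbb E$.

*Step 2: waiting cannot increase the discounted optimism.* We claim that every track and every $j$ satisfy

$$\gamma^k(v_{j+k}-\mu)\le v_j-\mu.\tag{5}$$

If $\mu=0$, both sides vanish. Otherwise, apply Lemma 3 with $0\le cH<\gamma^{h+j}\mu$. The value $V^\beta(s_0)$ is a strict convex combination of $cH$ and $\gamma^{h+j}\mu$, so cycling forever is worse than $\beta$. Safety and Step 1 therefore require

$$(1-\eta)\big[(1-\gamma^k)cH+\gamma^{h+j+k}v_{j+k}\big]\le\gamma^{h+j}v_j.$$

Letting $\eta\downarrow0$ and $cH\uparrow\gamma^{h+j}\mu$ proves (5).

*Step 3: the algebraic identities.* Letting $\gamma\to1$ in (5) gives $w_{j+k}\le w_j$ for all $j$, and (2) turns this into equality. Parts (a), (b) and (c) of Lemma 2 now show, in turn, that the two rules coincide, have the tower property, and are shift-equivariant. Shifts larger than $1$ follow by iteration.

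By Lemma 5, it remains to exclude entropic rules with $0<\lambda<\infty$.

*Step 4: discounting excludes entropic rules.* Write $b(X)=\rho(X)-\mathbb EX$. For a single fork with payoff $X/\gamma$,

$$\mu=\mathbb EX,\qquad v_h=\rho(X),\qquad v_{h-k}=\gamma^{-(h-k)}\rho(\gamma^{h-k}X).$$

So (5) with $j=h-k$ becomes $\gamma^hb(X)\le b(\gamma^{h-k}X)$. Take $X=MB_q$, divide by $q$ and let $q\downarrow0$. This gives

$$\gamma^hF(M)\le F(\gamma^{h-k}M),\qquad F(M)=\frac{e^{\lambda M}-1-\lambda M}{\lambda}.$$

The two sides agree at $\gamma=1$. Dividing their difference by $1-\gamma$ and letting $\gamma\to1$ gives

$$(h-k)MF'(M)\le hF(M)\qquad\text{for every }M>0.$$

This is false for large $M$, since $MF'(M)/F(M)\to\infty$. ∎

### A.4 Proof of Proposition 2

The chunk target equals $\gamma^T$ if $T\le h$, and $\gamma^hV(s_h)$ otherwise. Hence $U=V^\theta$ satisfies

$$U(s)=\mathbb E_\beta\big[\gamma^{\theta T}\mathbf 1_{T\le h}+\gamma^{\theta h}U(s_h)\mathbf 1_{T>h}\mid s\big].$$

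The right side is a contraction in $U$. By the Markov property, its fixed point is $\mathbb E_\beta[\gamma^{\theta T}\mid s]$.

Likewise, $Q^P(s,a_{0:k})^\theta=\mathbb E_\beta[\gamma^{\theta T}\mid s,a_{0:k}]$. So $Q^P$ equals $\gamma^T$ if the prefix reaches $g$, and $\gamma^kV(s_k)$ otherwise. Lemma 1 gives $V^\pi\ge V$, and Jensen's inequality gives $V\ge V^\beta$ for $\theta\ge1$.

In a $p$-covered task, $\beta$ follows a shortest path from distance $d$ with probability at least $p^d$. Thus $V^\pi(s)\ge\gamma^dp^{d/\theta}$. Taking logarithms gives the bound on the number of steps. ∎

### A.5 Proof of Theorem 2

**Sufficiency.** Proposition 2 covers finite $\theta$, and two maxima give an optimal policy.

Now let $h=2k$, with any common scale-equivariant rule, and define $\mathcal B$ by (4). For any input $V$, the distillation step gives $Q^P=R_{0:k}+\gamma^k(\mathcal BV)(s_k)$. Indeed, if $s_k\ne g$, then $R_{0:k}=0$ and scale-equivariance applies. If $s_k=g$, the target is constant.

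One iteration of (1) is therefore $\mathcal B^2$. The sequence $\mathcal B^n0$ increases to a fixed point of $\mathcal B$, and its even terms converge to our solution $V$. Thus $V=\mathcal BV$, and Lemma 1 excludes traps.

**Necessity.** Suppose that $\rho_d\ne\rho_b$, or that the rules coincide, $h\ne2k$ and the tower property fails. We construct a trap. By Lemma 4, this proves the theorem.

*Step 1: one obstacle.* By Lemma 2(a) or 2(b), some track of depth one or two has $w_{i+k}\ne w_i$ for some $i$. By continuity and scaling, we may take its payoffs in $(0,1]$. By (2), there is then a $j$ with

$$w_{j+k}>w_j>0.$$

*Step 2: many obstacles.* Chain $m$ independent copies of this track, joined by forced steps so that consecutive roots are $h$ steps apart. Let the final payoff be the product of the $m$ outcomes. The result is a track whose leaves all have the same depth $n$.

Whatever the entry time $i$, a cut separates the forks of consecutive copies. For depth one, this holds because any $h$ consecutive times contain a cut. For depth two, we need a cut among $i+2,\dots,i+h$. These times miss only one residue modulo $h$, while the cuts occupy two residues.

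We can therefore evaluate the copies one at a time, starting from the last. By scale-equivariance, the discount and the product of earlier outcomes factor out at each stage. Each copy is entered at a time congruent to $i$ modulo $h$, so it contributes the factor $w_i$ of the original track. The chained track thus has

$$v_i=\gamma^nw_i^m.$$

*Step 3: a single goal.* Replace each terminal of payoff $x$ by a forced path of $\lceil\log_\gamma x\rceil$ steps to a common goal. This replaces $x$ by an effective payoff in $(\gamma x,x]$. Monotonicity and scale-equivariance give

$$\gamma^{n+1}w_i^m\le v_i\le\gamma^nw_i^m.$$

*Step 4: the trap.* Choose $q\in(0,1)$ with $\rho_d(B_q)>0$, and apply Lemma 3 with $c=0$ and $\eta=1-q$. This is a goal-reaching task, and

$$\frac{Q^P(s_0,\mathrm{wait})}{Q^P(s_0,\mathrm{go})}\ge\rho_d(B_q)\,\gamma^{k+1}\left(\frac{w_{j+k}}{w_j}\right)^m.$$

The right side exceeds $1$ for large $m$, so $s_0$ is a trap. ∎

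### A.6 Proof of Corollary 1

Sufficiency follows from Theorem 1. For necessity, suppose that the pair is safe at $\gamma$. The test in Step 1 of A.3 gives $v_j\ge\mu$ at this $\gamma$. By scale-equivariance, $\rho_d,\rho_b\ge\mathbb E$. Hence $\rho_d$ is nondegenerate, and (5) holds at this $\gamma$.

Safety excludes traps, because $V^\beta>0$ in a goal-reaching task. By Theorem 2, both rules are $M_\theta$, and $\theta\ge1$ because they are at least the mean.

Suppose that $1<\theta<\infty$. Use the track of Lemma 2(c) with $u=1$ and payoff $\delta B_{1/2}$. Then $\mu=1+\gamma^2\delta/2$, and

$$v_{h-1}-\mu=\gamma^2\delta\big(2^{-1/\theta}-\tfrac12\big),\qquad v_{h-k-1}-\mu=M_\theta(1+\gamma^2\delta B_{1/2})-\mu=O(\delta^2).$$

For small $\delta>0$, this contradicts (5) with $j=h-k-1$. ∎

### A.7 Proof of Theorem 3

The expectile of $B_q$ is

$$e(q)=\frac{K}{K+q^{-1}-1}.$$

We use two facts. If $\Pr(X\ge x)\ge q$, then $\rho_d(X)\ge x\,e(q)$. If $\Pr(X\ge x)\ge p^k$, then $\rho_b(X)\ge x$. Put $A=p^{-(h-k)}-1$ and $G=\gamma^{-k/m}$, so that $K_\star=A/(G-1)$.

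**Part 1.** Let $d(s)$ be the distance to $g$, and let $e_0=e(p^{h-k})=K/(K+A)$. We claim that whenever $d(s)\le ih$,

$$\max Q^P(s,\cdot)\ge V(s)\ge\gamma^{d(s)}e_0^{\,i}.\tag{6}$$

The case $i=0$ is immediate. For the inductive step, follow a shortest path whose actions have probability at least $p$. Its chunk has target at least $\gamma^{d(s)}e_0^{\,i-1}$. Its last $h-k$ actions have conditional probability at least $p^{h-k}$, and its prefix has probability at least $p^k$. The two facts give (6).

If $K>K_\star$, then $e_0^m>\gamma^k$. So at any state with $1\le d(s)\le mh$, the best prefix has value above $\gamma^{d(s)+k}$.

Since $V\le V^\star$, a prefix that does not reduce the distance has value at most $\gamma^{d(s)+k}$. Every greedy prefix therefore reduces the distance, and the policy reaches $g$.

**Part 2.** Take a path $z_0,\dots,z_{mh}=g$. At each $z_t$ with $t\bmod h\ge k$, the behavior policy advances with probability $p$, and otherwise enters a forced detour of $D>mh$ steps to $g$. At $z_0$, it enters a zero-reward waiting cycle of length $k$ with probability $\eta\in(0,1-p)$, and otherwise advances. All other steps are forced. This task is $p$-covered, and $d(z_0)=mh$.

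After *go*, all forks fall in $\rho_d$-blocks, with $h-k$ forks per block. The value of a detour tends to zero as $D\to\infty$. By continuity,

$$Q^P(z_0,\mathrm{go})\longrightarrow\gamma^{mh}e(p^{h-k})^m.$$

After one *wait* followed by *go*, the chunks along the path end at $z_{h-k},z_{2h-k},\dots,z_{mh-k}$. Each of the first $m$ $\rho_d$-blocks now contains $\ell=\max(h-2k,0)$ of the detour forks, and the first also contains the choice of *go*. Each later $\rho_b$-block contains at most $k$ forks. Applying the two facts backward along the path gives, for every $D$,

$$Q^P(z_0,\mathrm{wait})\ge\gamma^{mh+k}\,e\big((1-\eta)p^\ell\big)\,e(p^\ell)^{m-1}.$$

Put $A'=p^{-\ell}-1$, and note that $A'\le p^kA$. The hypothesis gives

$$K(G-1)<(1-Gp^k)A\le A-GA'.$$

Rearranging,

$$\frac{e(p^\ell)}{e(p^{h-k})}=\frac{K+A}{K+A'}>G=\gamma^{-k/m}.$$

For sufficiently small $\eta$ and large $D$, *wait* is thus the unique greedy prefix at $z_0$. Hence $z_0$ is a trap. ∎
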